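\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\calN{\mathcal{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp bounds for the smallest variance of the median of dependent non-identical normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how far dependence can shrink a sample median. Let $X_k\sim\calN(0,\sigma_k^2)$, $1\le k\le n$, be jointly normal with median $M$, where the $\sigma_k$ satisfy a non-dispersion condition, and put $H=\sum_k\sigma_k^{-1}$. Under independence, $\EE M^2\sim\frac{\pi}{2}nH^{-2}$. We minimize $\EE M^2$ over all correlation matrices with entries at least $-\rho$. For fixed $\rho\in(0,1)$, the minimum is of order $nH^{-2}/\sqrt{\log n}$. For $\rho=n^{-\alpha}$, with $1/\alpha$ not an odd integer, it is asymptotic to $nH^{-2}$ times the sum of the Taylor coefficients of $\arcsin$ of degree above $1/\alpha$. As $\alpha$ decreases, the best constant therefore falls in steps: $\frac\pi2,\ \frac\pi2-1,\ \frac\pi2-\frac76,\dots$. When all correlations are at most $n^{-\alpha}$ in absolute value, we also find the most concentrated limit law of $M$. The extremal matrices come from error-correcting codes.
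\end{abstract}

\section{Introduction}\label{sec:intro}
The median of heterogeneous data is governed by a harmonic mean. Let $X_k\sim\calN(0,\sigma_k^2)$ for $1\le k\le n$, and write
$$
M={\rm Med}(X_1,\cdots,X_n),\qquad H=\sum_{k=1}^n\sigma_k^{-1}.
$$
For even $n$ the median is the average of the two middle values. For independent observations, Xia \cite{xia} proved $|M|=O_P(\sqrt n/H)$ under the non-dispersion condition $H\min_k\sigma_k\gtrsim\sqrt n$. Devroye, Lattanzi, Lugosi and Zhivotovskiy \cite{dllz} gave a bound without that condition, and Louati \cite{louati} gave matching upper and lower bounds. Xia asked whether the harmonic mean also describes the median of dependent normal variables. For a fixed stationary Gaussian sequence with short memory, the asymptotic variance of the median is a sum of arcsines of the correlations; see Gastwirth and Rubin \cite{gr}. Here we fix the marginals and look for the most favourable dependence.

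Two examples with $\sigma_k\equiv1$ show what is at stake. If the sample consists of antithetic pairs $(Z_k,-Z_k)$, then its mean and its median both vanish. For the mean, far weaker correlations suffice. Take independent standard normal $Z_1,\cdots,Z_n$ and put $X_k=\sqrt{n/(n-1)}\,(Z_k-\bar Z)$. All correlations equal $-1/(n-1)$, and the sample mean is zero. The median gains only a constant factor: since $\bar Z$ is independent of $X$,
$$
n\,\EE M^2=\frac{n^2}{n-1}\Big(\Var\big({\rm Med}(Z_1,\cdots,Z_n)\big)-\frac1n\Big)\longrightarrow\frac\pi2-1 .
$$

{\it Question: if $X_1,\cdots,X_n$ are jointly normal and no correlation is below $-\rho$, how much smaller than $\sqrt n/H$ can their median be?}

Let $R=(r_{ij})$ be the correlation matrix. For $\rho=\rho_n\in(0,1)$, define
$$
v_n(\rho)=\inf\Big\{\frac{H^2}{n}\,\EE M^2:\ r_{ij}\ge-\rho\textrm{ for all }i,j\Big\},\qquad \kappa=\frac{\log n}{\log(1/\rho)} .
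$$
We use the following polynomial form of non-dispersion: for a fixed $\eps\in(0,\frac12]$,
\begin{equation}\label{eq:ND}
n^{1/2+\eps}\le H\sigma_k\le n^{1/\eps}\quad\textrm{for all }1\le k\le n.
\end{equation}
It covers equal variances, and $\sigma_k=k^a$ for $0<a<\frac12$. Write $\arcsin x=\sum_{k\ge1}a_kx^k$. Then $a_k=0$ for even $k$, while $a_k>0$ and $a_k\sim\sqrt{2/\pi}\,k^{-3/2}$ for odd $k$. Put
$$
A(x)=\sum_{k>x}a_k\asymp(1+x)^{-1/2},\qquad x\ge0.
$$
Under (\ref{eq:ND}), Theorem~\ref{thm:steps} shows that $v_n(n^{-\alpha})\to A(1/\alpha)$ whenever $1/\alpha$ is not an odd integer:
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
\alpha&(1,\infty)&(\frac13,1)&(\frac15,\frac13)&(\frac17,\frac15)&\cdots\\ \hline
\lim v_n(n^{-\alpha})&\frac\pi2&\frac\pi2-1&\frac\pi2-\frac76&\frac\pi2-\frac{149}{120}&\cdots
\end{array}
$$
Thus the centered sample above remains asymptotically optimal when correlations as low as $-n^{-0.34}$ are allowed, but not when $-n^{-0.33}$ is allowed. Theorem~\ref{thm:log} gives $v_n(\rho)\asymp(1+\kappa)^{-1/2}$ uniformly for $\rho$ bounded away from $1$. In particular,
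$$
\inf_{r_{ij}\ge-1/2}\big(\EE M^2\big)^{1/2}\asymp\frac{1}{(\log n)^{1/4}}\cdot\frac{\sqrt n}{\sum_{k=1}^n\sigma_k^{-1}} .
$$
So the harmonic-mean rate can be beaten without any nearly antithetic pair, and the largest possible gain is of order $(\log n)^{1/4}$.

The closest earlier result comes from the analysis of Max-Cut. Hsieh and Kothari \cite[Lemma~7]{hk} proved that $r_{ij}\ge-\frac12$ forces $\Var\big(\sum_k\sgn X_k\big)\gtrsim n/\sqrt{\log n}$. See \cite{cgl} for a dimension-dependent version and \cite{buhai} for a smoothed one. We use their argument in Lemma~\ref{lem:arcsin}. To pass from signs to the median, we must rule out that this variance comes from rare events on which many observations crowd near zero, and no mixing assumption is available for this. For the upper bounds, we turn the graphs without short odd cycles of Alon \cite{alon} and Alon and Kahale \cite{ak}, and also random linear codes, into correlation matrices. As a by-product, the logarithm in the Hsieh--Kothari inequality cannot be improved. To our knowledge this had not been shown.

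Section~\ref{sec:lower} proves the lower bound for general correlation matrices. Section~\ref{sec:upper} proves an upper bound for block matrices and applies it to the two constructions. Section~\ref{sec:law} treats the whole distribution of $M$, and hence $\EE|M|$.

\section{Lower bound of median for general correlation matrices}\label{sec:lower}
We write $X_k=\sigma_kY_k$ and $Y_k=\langle u_k,g\rangle$, where $g$ is standard normal in $\RR^n$ and the $u_k$ are unit vectors with $\langle u_i,u_j\rangle=r_{ij}$. Let $\phi_0=(2\pi)^{-1/2}$, and let $\|\cdot\|_p$ be the $L^p$ norm. The positive constants $c,C$ may depend on parameters that are held fixed, but not on $n$, $R$ or the $\sigma_k$. For $t\ge0$, define
$$
S=\sum_{k=1}^n\sgn X_k,\qquad L^\pm(t)=\#\{k:\ 0<\pm X_k\le t\}.
$$

\begin{lemma}\label{lem:count}
Almost surely, for all $t\ge0$ and both choices of sign,
$$
\pm M\le t\ \Longrightarrow\ \pm S\le 2L^\pm(t),\qquad\qquad \pm M>t\ \Longrightarrow\ \pm S\ge 2L^\pm(t).
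$$
In particular, $|S|\le2\max_\pm L^\pm(|M|)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Almost surely no $X_k$ is zero, so $\#\{k:\pm X_k>t\}=\frac12(n\pm S)-L^\pm(t)$. This number is at most $n/2$ if $\pm M\le t$, and at least $n/2$ if $\pm M>t$.
\end{proof}

Put $Q_k=Q_k(R)=\sum_{i,j}r_{ij}^k=\big|\sum_iu_i^{\otimes k}\big|^2\ge0$. Sheppard's formula $\EE[\sgn Y_i\sgn Y_j]=\frac2\pi\arcsin r_{ij}$ gives
\begin{equation}\label{eq:W}
\|S\|_2=2\phi_0\sqrt W,\qquad W=W(R):=\sum_{i,j}\arcsin r_{ij}=\sum_ka_kQ_k .
\end{equation}
The next lemma is the argument of \cite{hk}, with the dependence on $\rho$ made explicit.

\begin{lemma}\label{lem:arcsin}
If $r_{ij}\ge-\rho$ for all $i,j$, then
$$
\frac Wn\ge\sum_{k>\kappa}a_k\big(1-\rho^{k-\kappa}\big)\ge(1-\rho)A(\kappa+1).
$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:arcsin}]
In (\ref{eq:W}), use $Q_k\ge0$ for $k\le\kappa$. For odd $k>\kappa$, use $Q_k\ge n-n^2\rho^k=n(1-\rho^{k-\kappa})$.
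\end{proof}

We now limit how many observations can lie near zero. For a set $I$ of indices, let $L_I^\pm(t)$ count only the indices in $I$.

\begin{lemma}\label{lem:moment}
Let $\omega\in(0,1)$. Suppose that for each $i\in I$ at most $\Delta$ indices $j\in I$, including $j=i$, satisfy $r_{ij}>\omega^3$. Then, for all integers $p\ge1$ and all $t\ge0$,
$$
\|L_I^\pm(t)\|_p\le\frac{\phi_0Ht}{\sqrt{1-\omega}}+C_\omega\,\Delta\exp\Big(\frac{2p\omega}{1-\omega}\Big),
$$
where $C_\omega$ depends only on $\omega$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $E\subset\RR^n$ be a subspace of dimension at most $p$, with orthogonal projection $P_E$. We first bound the size of
$$
U_E=\{k\in I:\ |P_Eu_k|^2>\omega\}.
$$
We may assume that $U_E$ is not empty. Put $s=\sqrt{\omega/(1-\omega)}$ and let $z$ be standard normal in $E$. Given $k\in U_E$, let $z_1$ be the coordinate of $z$ in the direction of $P_Eu_k$, and let $z'$ be the orthogonal part. The events $\{z_1\ge s\sqrt{2p}\}$ and $\{|z'|^2\le2p\}$ are independent. Their probabilities are at least $ce^{-2s^2p}$ and $\frac12$. When both occur, $z_1^2/|z|^2\ge s^2/(1+s^2)=\omega$, and hence $\langle u_k,z/|z|\rangle\ge\omega$.

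By averaging, there are a unit vector $y$ and a set $U'\subset U_E$ of size $m\ge\frac c2e^{-2s^2p}|U_E|$ such that $\langle u_k,y\rangle\ge\omega$ for $k\in U'$. Then
$$
m^2\omega^2\le\Big|\sum_{k\in U'}u_k\Big|^2\le m\Delta+m^2\omega^3 .
$$
Thus $m\le\Delta/(\omega^2-\omega^3)$, and $|U_E|\le C_\omega\Delta e^{2s^2p}$.

Now expand
$$
\EE L_I^+(t)^p=\sum_{k_1,\cdots,k_p\in I}\PP\big(0<X_{k_j}\le t\textrm{ for all }j\le p\big).
$$
Fix $k_1,\cdots,k_{p-1}$, let $E$ be the span of the corresponding vectors, and condition on $P_Eg$. If $k_p\notin U_E$, then $Y_{k_p}$ is conditionally normal with variance at least $1-\omega$. The conditional probability of $0<X_{k_p}\le t$ is then at most $\phi_0t/(\sigma_{k_p}\sqrt{1-\omega})$. The sum of the conditional probabilities over all $k_p\in I$ is therefore at most $\phi_0Ht/\sqrt{1-\omega}+C_\omega\Delta e^{2s^2p}$. Repeating this for $k_{p-1},\cdots,k_1$ proves the bound for $L^+_I$. The variable $L_I^-(t)$ has the same law.
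\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\rho_0\in(0,1)$ and assume (\ref{eq:ND}). There is $\beta=\beta(\eps,\rho_0)>0$ such that, uniformly over correlation matrices with all $r_{ij}\ge-\rho_0$,
$$
H^2\,\EE M^2\ge\big(\beta^2-o(1)\big)\min\{W,2n\}.
$$
Moreover, $\beta\to1$ as $\rho_0\to0$ with $\eps$ fixed.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
$$
\delta=\frac{\eps}{30},\qquad\omega=\rho_0^{\delta/6},\qquad\lambda=\exp\Big(\frac{16\omega}{(1-\omega)\delta}\Big),\qquad\beta=\frac{\sqrt{1-\omega}}{\lambda}.
$$
The last assertion is clear. Let $n$ be large. By Lemma~\ref{lem:arcsin}, $W\ge cn/\sqrt{\log n}$.

{\it Step 1: few observations have many strongly correlated partners.} Let $d_i=\#\{j:r_{ij}>\omega^3\}$. Let $\ell$ be the least odd positive integer with $n\rho_0^\ell\le1$. Then $\omega^{-3\ell}\le Cn^{\delta/2}$ and $a_\ell^{-1}\le C(\log n)^{3/2}$. Since
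$$
\frac{W}{a_\ell}\ge Q_\ell\ge\omega^{3\ell}\sum_id_i-n,
$$
we get $\sum_id_i\le n^\delta W$. Put $\Delta=n^{-2\delta}\sqrt W$, let $I=\{i:d_i\le\Delta\}$, and let $J$ be its complement. Then
$$
|J|\le h:=n^{3\delta}\sqrt W .
$$

{\it Step 2: the indices in $I$.} Apply Lemma~\ref{lem:moment} with $p=\lfloor(1-\omega)\delta\log n/(4\omega)\rfloor$. Its second term is at most $C_\omega n^{\delta/2}\Delta\le n^{-\delta}\sqrt W$. By Markov's inequality, for each $t$,
$$
\PP\Big(L_I^\pm(t)>\frac{\phi_0Ht}{\beta}+\lambda n^{-\delta}\sqrt W\Big)\le\lambda^{-p}\le\lambda n^{-4}.
$$
Use this at the $n$ points where $\phi_0Ht/\beta\in\{1,\cdots,n\}$. The functions $L_I^\pm$ are nondecreasing and at most $n$. Hence, outside an event of probability at most $2\lambda n^{-3}$,
\begin{equation}\label{eq:light}
L_I^\pm(t)\le\frac{\phi_0Ht}{\beta}+1+\lambda n^{-\delta}\sqrt W\quad\textrm{for all }t\ge0 .
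\end{equation}

{\it Step 3: the indices in $J$.} Let $L_J(t)=\#\{k\in J:|X_k|\le t\}\le h$. For any $\tau>0$ we have $L_J(|M|)\le L_J(\tau)+h|M|/\tau$. Also, since $2\phi_0\le1$,
\begin{equation}\label{eq:heavy}
\|L_J(\tau)\|_2^2\le h\,\EE L_J(\tau)\le h\tau\sum_{k\in J}\sigma_k^{-1}\le h\tau H\min\big\{1,\,hn^{-1/2-\eps}\big\}.
\end{equation}
We combine Lemma~\ref{lem:count} with (\ref{eq:light}) at $t=|M|$, and use $|S|\le n$ on the exceptional event. Taking $L^2$ norms and using (\ref{eq:W}), we obtain
\begin{equation}\label{eq:master}
\big(1-o(1)\big)\sqrt W\le\Big(\frac H\beta+\frac{h}{\phi_0\tau}\Big)\|M\|_2+\frac{\|L_J(\tau)\|_2}{\phi_0}.
\end{equation}

If $W\le n^{1+\eps}$, take $\tau=n^\delta h/H$. Then $h/\tau=o(H)$, and (\ref{eq:heavy}) gives
$$
\|L_J(\tau)\|_2^2\le W^{3/2}n^{10\delta-1/2-\eps}\le Wn^{10\delta-\eps/2}=o(W).
$$
So (\ref{eq:master}) yields $H\|M\|_2\ge(\beta-o(1))\sqrt W$.

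If $W>n^{1+\eps}$, take $\tau=n^{-4\delta}\sqrt W/H$. Then $h/\tau=n^{7\delta}H$ and $\|L_J(\tau)\|_2^2\le n^{-\delta}W$. So (\ref{eq:master}) yields $H^2\EE M^2\ge cn^{1+\eps-14\delta}\ge2n$.
\end{proof}

\section{Upper bounds of median for block correlation matrices}\label{sec:upper}
We first show that independent copies of one block make $H^2\EE M^2$ asymptotically no larger than $W$. Then we construct blocks with small $W$.

\begin{definition}[block design]\label{def:block}
Label the observations so that $\sigma_1\le\cdots\le\sigma_n$. Let $R_0$ be a $b\times b$ correlation matrix and let $B=\lfloor n/b\rfloor$. In the block design built on $R_0$, the vectors $(Y_j,Y_{j+B},\cdots,Y_{j+(b-1)B})$, $1\le j\le B$, have correlation matrix $R_0$. Each of the last $n-bB$ observations is a block by itself, and all blocks are independent.
\end{definition}

For this design,
\begin{equation}\label{eq:Wblock}
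W(R)\le\frac nb\,W(R_0)+2b .
\end{equation}
We also need a bound for pairs. Let $p_k=\PP(0<X_k\le t)$. If $|r_{ij}|\le\rho$, the density of $(Y_i,Y_j)$ is at most $\phi_0^2(1-\rho^2)^{-1/2}\exp\big(-\frac{x^2+y^2}{2(1+\rho)}\big)$. Rescaling both variables by $\sqrt{1+\rho}$ gives
\begin{equation}\label{eq:pair}
\PP\big(0<X_i\le t,\ 0<X_j\le t\big)\le\sqrt{\frac{1+\rho}{1-\rho}}\;p_ip_j .
\end{equation}

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:ND}). Consider a sequence of block designs with off-diagonal correlations in $[-\frac12,\frac12]$ and with $b\le n^{1-\gamma}$ for a fixed $\gamma\in(0,\frac14]$. Suppose that
\begin{equation}\label{eq:tail}
\PP\big(|S|\ge n^{(1+\eps)/2}\big)=O(n^{-p})\quad\textrm{for every fixed }p.
\end{equation}
Then $H^2\,\EE M^2\le(1+o(1))W$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eta\in(0,0.1)$. Put $t_0=n^{1/4}/H$ and $t_1=2n^{(1+\eps)/2}/H$, and let $t\in[t_0,t_1]$. By (\ref{eq:ND}), $t_1/\sigma_1\to0$. So for large $n$,
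$$
\mu:=\EE L^+(t)\ge(1-\eta)\phi_0Ht\ge cn^{1/4},\qquad p_1\le\phi_0t/\sigma_1\le2\mu n^{-1/2}.
$$
Let $L_j$ be the contribution of the $j$-th block to $L^+(t)$. The $p_k$ are nonincreasing, so for $i\ge1$ the number $p_{j+iB}$ is at most the average of $p_{(i-1)B+1},\cdots,p_{iB}$. Hence every block satisfies $\EE L_j\le p_1+\mu/B\le4\mu n^{-\gamma}$. By (\ref{eq:pair}),
$$
\sum_j\EE L_j^2\le\mu+\sqrt3\sum_j(\EE L_j)^2\le C\mu^2n^{-\gamma}.
$$
The $L_j$ are independent and nonnegative. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$
\PP\big(L^+(t)\le(1-\eta)\mu\big)\le\exp\Big(-\frac{\eta^2\mu^2}{2\sum_j\EE L_j^2}\Big)\le e^{-cn^\gamma}.
$$
The same holds for $L^-(t)$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:Mtail}
\PP(|M|>t)\le\PP\big(|S|\ge2(1-\eta)^2\phi_0Ht\big)+2e^{-cn^\gamma},\qquad t_0\le t\le t_1.
\end{equation}
Since $4(1-\eta)^2\phi_0>1$, (\ref{eq:tail}) shows that $\PP(|M|>t_1)$ decays faster than any power of $n$. Also $H^4\EE M^4\le3H^4\sum_k\sigma_k^4\le3n^{1+4/\eps}$. By the Cauchy--Schwarz inequality, $H^2\EE[M^2;|M|>t_1]=o(1)$. We integrate (\ref{eq:Mtail}) against $2t\,dt$ and use (\ref{eq:W}) to get
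$$
H^2\,\EE M^2\le\sqrt n+(1-\eta)^{-4}W+o(1).
$$
Lemma~\ref{lem:arcsin} gives $\sqrt n=o(W)$, and $\eta$ is arbitrary.
\end{proof}

Both of our blocks have the following form. Let $\Gamma$ be a vector space over $\FF_2$ with $b$ elements, and let $\xi$ be a random element of $\Gamma$. Take independent standard normal variables $(g_z)_{z\in\Gamma}$. For each of the $b$ characters $\chi:\Gamma\to\{\pm1\}$, put
$$
Y_\chi=\sum_{z\in\Gamma}\sqrt{\PP(\xi=z)}\;\chi(z)\,g_z .
$$
These variables are standard normal, and the correlation of $Y_\chi$ and $Y_{\chi'}$ is $\EE(\chi\chi')(\xi)$. Let $R_0$ be their correlation matrix. If $\xi_1,\xi_2,\cdots$ are independent copies of $\xi$, orthogonality of characters gives
\begin{equation}\label{eq:walk}
\frac{Q_k(R_0)}{b}=\sum_\chi\big(\EE\chi(\xi)\big)^k=b\cdot\PP(\xi_1+\cdots+\xi_k=0).
\end{equation}
We therefore want every nontrivial character to have a small mean, and we want the random walk not to return to zero in a small odd number of steps.

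\subsection{Median under polynomially small correlations}\label{sec:bch}
The next lemma uses the BCH-code construction of Alon \cite{alon} and Alon and Kahale \cite{ak}. We include the verification. It relies on Weil's bound \cite[Theorem~5.38]{ln}: if $q$ is a power of $2$, $\Tr:\FF_q\to\FF_2$ is the trace and $f\in\FF_q[x]$ has odd degree $d$, then $\big|\sum_{x\in\FF_q}(-1)^{\Tr f(x)}\big|\le(d-1)\sqrt q$.

\begin{lemma}\label{lem:bch}
Fix an odd integer $K\ge1$. For every sufficiently large power $q$ of $2$, there is a correlation matrix $R_0$ of size $b=q^K$ whose off-diagonal entries are at most $36K^2/q$ in absolute value, and with $Q_k(R_0)=0$ for all odd $k\le K$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:bch}]
Let $\Gamma=\FF_q^K$ and $w(x)=(x,x^3,\cdots,x^{2K-1})$. For $j\in\{0,1\}$, let $V_j=\{x\ne0:\Tr(x^{2K+1})=j\}$. By Weil's bound, $|V_j|\ge q/3$ for large $q$. Put $\xi=w(x_0)+w(x_1)$, where $x_0$ and $x_1$ are independent and uniform on $V_0$ and $V_1$.

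Let $k\le K$ be odd. Then $\xi_1+\cdots+\xi_k=\sum_{x\in V}w(x)$, where $V$ is the set of elements drawn an odd number of times. We have $|V|\le2K$. Also $V$ is not empty, because an odd number of draws come from $V_0$. If the sum were zero, repeated squaring would give $\sum_{x\in V}x^i=0$ for all $1\le i\le2K$. A Vandermonde determinant rules this out. So $Q_k(R_0)=0$ by (\ref{eq:walk}).

For a nontrivial character $\chi$ we have $\chi(w(x))=(-1)^{\Tr f(x)}$, where $f$ has odd degree at most $2K-1$. By Weil's bound,
$$
\Big|\sum_{x\in V_j}\chi(w(x))\Big|=\frac12\Big|\sum_{x\ne0}\Big((-1)^{\Tr f(x)}+(-1)^{j+\Tr(f(x)+x^{2K+1})}\Big)\Big|\le2K\sqrt q .
$$
Hence $|\EE\chi(\xi)|\le(6K/\sqrt q)^2$.
\end{proof}

These blocks can be much larger than $\sqrt n$, so (\ref{eq:tail}) needs an argument.

\begin{lemma}\label{lem:Smoments}
Fix $\alpha>0$ and an even integer $p\ge2$. If $|r_{ij}|\le n^{-\alpha}$ for all $i\ne j$, then $\|S\|_p\le C\big(\|S\|_2+\sqrt n\big)$.
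\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Smoments}]
We may assume $pn^{-\alpha}\le\frac12$. Fix an integer $D\ge p/\alpha$. Write $\sgn=P+f$, where $P$ collects the Hermite terms of degree at most $D$. Then $\sum_kP(Y_k)$ is the orthogonal projection of $S$ onto the polynomials of degree at most $D$ in $g$. By hypercontractivity \cite{np}, its $L^p$ norm is at most $C\|S\|_2$.

Expand $\EE\big(\sum_kf(Y_k)\big)^p$. There are $O(n^{p/2})$ terms in which no index occurs exactly once, and each is $O(1)$ by H\"older's inequality. Suppose instead that $i$ occurs exactly once. The Gram matrix of the vectors $u_j$ for the other distinct indices has least eigenvalue at least $\frac12$. So the projection of $u_i$ onto their span has length $\tau\le\sqrt{2p}\,n^{-\alpha}$. By Mehler's formula, the conditional expectation of $f(Y_i)$ given those $Y_j$ has $L^2$ norm at most $\tau^D$. The term is therefore $O(n^{-p})$ by the Cauchy--Schwarz inequality. There are at most $n^p$ such terms.
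\end{proof}

\begin{theorem}\label{thm:steps}
Assume (\ref{eq:ND}). Suppose that $\kappa\to\kappa_0\in[0,\infty)$ and that $\kappa_0$ is not an odd integer. Then
$$
v_n(\rho)\longrightarrow A(\kappa_0).
$$
The limit is attained by correlation matrices with $|r_{ij}|\le\rho$ for all $i\ne j$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:steps}]
Here $\rho\to0$. By Lemma~\ref{lem:arcsin}, $W/n\ge A(\kappa_0)-o(1)$ uniformly over admissible matrices. Theorem~\ref{thm:lower} applies with any fixed $\rho_0$, and $A(\kappa_0)\le\frac\pi2<2$. So $\liminf v_n(\rho)\ge\beta^2A(\kappa_0)$. Letting $\rho_0\to0$ gives the lower bound.

If $\kappa_0<1$, take independent observations, for which $b=1$ and $W/n=\frac\pi2=A(\kappa_0)$. Otherwise, let $K$ be the odd integer with $K<\kappa_0<K+2$. Let $q$ be the least power of $2$ with $q\ge36K^2/\rho$, and take the block design built on the matrix of Lemma~\ref{lem:bch}. Its correlations are at most $\rho$ in absolute value. For some $\gamma\in(0,\frac14]$ and all large $n$,
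$$
b\le C\rho^{-K}=Cn^{K/\kappa}\le n^{1-\gamma}.
$$
For $k\ge K+2$ we have $Q_k(R_0)/b\le1+b\rho^{K+2}=1+o(1)$. By (\ref{eq:W}) and (\ref{eq:Wblock}), $W/n\le A(K)+o(1)=A(\kappa_0)+o(1)$.

In both cases, Lemma~\ref{lem:Smoments} with $\alpha=1/(\kappa_0+1)$ gives $\|S\|_p=O(\sqrt n)$ for every even $p$. So (\ref{eq:tail}) holds, and Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

\subsection{Median under correlations bounded away from $-1$}\label{sec:random}
For larger $\rho$, a random choice of $\xi$ gives the right order. The first two estimates in the next proof are the standard ones for random Cayley graphs \cite{ar} and for the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:random}
Let $0<\rho\le\frac12$ and let $m\ge4$ be an integer. There is a correlation matrix $R_0$ of size $b=2^m$ whose off-diagonal entries are at most $\rho$ in absolute value, and with
$$
W(R_0)\le3b\,A\Big(\frac{m}{100\log(1/\rho)}\Big).
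$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:random}]
Put $\Lambda=\log(1/\rho)\ge\log2$, $x=m/(100\Lambda)$ and $N=\lceil4m/\rho^2\rceil\le5m/\rho^2$. Draw $z_1,\cdots,z_N$ independently and uniformly from $\Gamma=\FF_2^m$. Given this list, let $\xi$ be a uniformly chosen entry. We exclude three events concerning the list.

The first is that $|N^{-1}\sum_i\chi(z_i)|>\rho$ for some nontrivial character $\chi$. By Hoeffding's inequality, it has probability at most $2^{m+1}e^{-2m}\le\frac14$.

The second is that the $z_i$ sum to zero over some nonempty set of at most $x$ indices. This requires $x\ge1$, and then there are at most $(eN/x)^x$ such sets. Since
$$
x\log\frac{eN}{x}\le\frac{m}{100}\Big(2+\frac{\log(500e\Lambda)}{\Lambda}\Big)\le\frac m4,
$$
the event has probability at most $2^{-m}e^{m/4}\le\frac14$. A sum of an odd number $k$ of entries, with repetitions allowed, reduces to a sum over a nonempty set of at most $k$ indices. So outside this event, (\ref{eq:walk}) gives $Q_k(R_0)=0$ for all odd $k\le x$.

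The third is that $\sum_{k>x}a_kQ_k(R_0)>3bA(x)$. The sum over any fixed nonempty set of indices is uniform on $\Gamma$. By (\ref{eq:walk}), the average of $Q_k(R_0)$ over the list is therefore $b$ for every odd $k$. By Markov's inequality, the event has probability at most $\frac13$.

The three probabilities add up to less than $1$, so a suitable list exists.
\end{proof}

\begin{theorem}\label{thm:log}
Fix $\rho_0\in(0,1)$ and assume (\ref{eq:ND}). There are $c,C,n_0$, depending only on $\eps$ and $\rho_0$, such that for all $n\ge n_0$ and $0<\rho\le\rho_0$,
$$
c\,\Big(1+\frac{\log n}{\log(1/\rho)}\Big)^{-1/2}\le v_n(\rho)\le C\,\Big(1+\frac{\log n}{\log(1/\rho)}\Big)^{-1/2}.
$$
The upper bound is attained by correlation matrices with $|r_{ij}|\le\rho$ for all $i\ne j$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:log}]
The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:arcsin}. For the upper bound, apply Lemma~\ref{lem:random} with $\rho'=\min\{\rho,\frac12\}$ and $m=\lfloor\frac12\log_2n\rfloor$, and take the block design. Then $b\le\sqrt n$ and $m/\log(1/\rho')\ge c\kappa$. Since $\kappa\le C\log n$, (\ref{eq:Wblock}) gives $W\le Cn(1+\kappa)^{-1/2}$.

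The variable $S$ is a sum of independent centered block sums, each bounded by $\sqrt n$, and $\Var S\le Cn$. Bernstein's inequality gives $\PP(|S|\ge n^{(1+\eps)/2})\le2\exp(-cn^{\eps/2})$, uniformly in $\rho$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\begin{remark}
The same matrices show that the minimum of $\sum_{i,j}\arcsin r_{ij}$, over $n\times n$ correlation matrices with entries at least $-\frac12$, is of order $n/\sqrt{\log n}$. Thus \cite[Lemma~7]{hk} is sharp up to its constant.
\end{remark}

\section{Distribution of the median of weakly correlated normal random variables}\label{sec:law}
A lower bound on $\EE M^2$ leaves open that $M$ is usually much smaller. Under a two-sided polynomial bound on the correlations this cannot happen, and no condition on the $\sigma_k$ is needed. Let $Z$ be standard normal.

\begin{theorem}\label{thm:law}
Suppose that $|r_{ij}|\le\rho$ for all $i\ne j$ and that $\kappa\to\kappa_0\in[0,\infty)$. For arbitrary positive $\sigma_k$ and every $x\ge0$,
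\begin{equation}\label{eq:law}
\limsup_{n\to\infty}\PP\Big(\frac{H|M|}{\sqrt n}\le x\Big)\le\PP\Big(\sqrt{A(\kappa_0)}\,|Z|\le x\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:L1}
\liminf_{n\to\infty}\frac{H\,\EE|M|}{\sqrt n}\ge\sqrt{\frac{2A(\kappa_0)}{\pi}} .
\end{equation}
If (\ref{eq:ND}) holds and $\kappa_0$ is not an odd integer, the matrices constructed for Theorem~\ref{thm:steps} give $HM/\sqrt n\to\calN(0,A(\kappa_0))$ in distribution, and equality holds in (\ref{eq:law}) and (\ref{eq:L1}).
\end{theorem}

We will show that the part of $S$ of degree above $\kappa_0$ is asymptotically normal and independent of the rest. The use of contractions for normality is due to Nualart and Peccati \cite{nupe}, and for independence to Nourdin and Rosi\'nski \cite{nr}. The differential equation below follows Nualart and Ortiz-Latorre \cite{no}.

We recall the facts we need from \cite{np}. Let $F_k=I_k(h_k)$ and $F_l=I_l(h_l)$ belong to the $k$-th and $l$-th Wiener chaos, with symmetric tensors $h_k,h_l$. Let $\otimes_a$ denote contraction of $a$ indices, and let $\tilde\otimes_a$ be its symmetrization. For smooth $\psi$ with polynomially bounded gradient, $k\,\EE[F_k\psi]=\EE\langle\nabla F_k,\nabla\psi\rangle$. With constants $c_{k,l,a}$ depending only on their indices,
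\begin{equation}\label{eq:product}
\langle\nabla F_k,\nabla F_l\rangle=\sum_{a=1}^{\min(k,l)}c_{k,l,a}\,I_{k+l-2a}(h_k\tilde\otimes_ah_l),\qquad |h_k\otimes_ah_l|^2\le|h_k\otimes_{k-a}h_k|\,|h_l|^2 .
\end{equation}
We also use the Carbery--Wright inequality \cite{cw}: a nonzero polynomial $G$ of degree at most $d$ in normal variables satisfies $\PP(|G|\le y)\le C_d\,(y/\|G\|_2)^{1/d}$.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
{\it Step 1: reduction to signs.} Put $\bar S=S/(2\phi_0\sqrt n)$ and $t=x\sqrt n/H$. Then $\mu=\EE L^\pm(t)\le\phi_0x\sqrt n$. Since $\rho\to0$, (\ref{eq:pair}) gives $\Var L^\pm(t)\le\mu+o(\mu^2)=o(n)$. Hence
\begin{equation}\label{eq:LLN}
L^\pm(t)=\mu+o_P(\sqrt n).
\end{equation}
By Lemma~\ref{lem:count}, $\PP(|M|\le t)\le\PP(|\bar S|\le x+\eta)+o(1)$ for every $\eta>0$. It suffices to prove (\ref{eq:law}) with $\bar S$ in place of $HM/\sqrt n$.

{\it Step 2: splitting by degree.} The Hermite expansion of $\sgn$ gives $\bar S=\sum_{k\textrm{ odd}}F_k$, where
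$$
F_k=I_k(h_k),\qquad h_k=\pm\sqrt{\frac{a_k}{k!\,n}}\sum_{i=1}^nu_i^{\otimes k},\qquad\EE F_k^2=\frac{a_kQ_k}{n}.
$$
Let $G=\sum_{k\le\kappa_0}F_k$ and $T=\bar S-G$. Uniformly in integers $k>\kappa_0$, we have $|Q_k/n-1|\le n\rho^k\to0$. So $\EE T^2\to A(\kappa_0)$.

It is enough to treat subsequences of two kinds. Along the first, $\|G\|_2\to\infty$. The Carbery--Wright inequality and the tightness of $T$ then give $\PP(|\bar S|\le x)\to0$. Along the second, $\|G\|_2$ is bounded and $G$ converges in distribution to some $G_\infty$. We assume this from now on. Then $|h_l|$ is bounded for every fixed $l$.

{\it Step 3: an independent normal component.} Fix an odd $k>\kappa_0$, and let $1\le a<k$. The entrywise powers $R^{\circ a}$ and $R^{\circ(k-a)}$ are positive semidefinite. Their operator norms are at most $1+n\rho^a$ and $1+n\rho^{k-a}$. Their product has nonnegative eigenvalues and trace $Q_k=O(n)$. Therefore
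\begin{align*}
|h_k\otimes_ah_k|^2&=\Big(\frac{a_k}{k!\,n}\Big)^2{\rm tr}\Big[\big(R^{\circ a}R^{\circ(k-a)}\big)^2\Big]\le\frac{C}{n}(1+n\rho^a)(1+n\rho^{k-a})\\
&=C\big(n^{-1}+\rho^a+\rho^{k-a}+n\rho^k\big)\longrightarrow0 .
\end{align*}
By (\ref{eq:product}), we have in $L^2$ that $\langle\nabla F_k,\nabla F_l\rangle\to0$ for $l<k$, and that $|\nabla F_k|^2\to ka_k$.

Fix $D>\kappa_0$. Put $T_D=\sum_{\kappa_0<k\le D}F_k$ and $\Psi_n(y,w)=\EE e^{iyG+iwT_D}$. Integration by parts gives, locally uniformly in $(y,w)$,
\begin{align*}
\partial_w\Psi_n(y,w)&=-\sum_{\kappa_0<k\le D}\frac1k\,\EE\Big[\langle\nabla F_k,\,y\nabla G+w\nabla T_D\rangle\,e^{iyG+iwT_D}\Big]\\
&=-w\big(A(\kappa_0)-A(D)\big)\Psi_n(y,w)+o(1).
\end{align*}
Hence $\Psi_n(y,w)\to\EE e^{iyG_\infty}\cdot\exp\big(-\frac12w^2(A(\kappa_0)-A(D))\big)$. Since $\|T-T_D\|_2^2\to A(D)$, we may let $D\to\infty$. Thus $\bar S$ converges in distribution to $G_\infty+\sqrt{A(\kappa_0)}\,Z$, with $Z$ independent of $G_\infty$. Among intervals of a given length, the centered one has the largest normal measure. This proves (\ref{eq:law}). Integrating the complementary probabilities over $x$ and applying Fatou's lemma gives (\ref{eq:L1}).

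{\it Step 4: equality.} In the construction for Theorem~\ref{thm:steps}, only the $n-bB$ leftover observations contribute to $G$. So $\EE G^2\le2b/n\to0$, and $\bar S\to\calN(0,A(\kappa_0))$. Under (\ref{eq:ND}), $\mu/(\phi_0\sqrt n)\to x$. By (\ref{eq:LLN}) and both implications of Lemma~\ref{lem:count}, $\PP(M\le t)\to\PP\big(\sqrt{A(\kappa_0)}Z\le x\big)$. The law of $M$ is symmetric, so this is the claimed convergence. Finally, $H^2\EE M^2/n$ is bounded, so the first absolute moments converge too.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:steps}, the bound (\ref{eq:law}) fails if only $r_{ij}\ge-\rho$ is assumed. Fix $\eta\in(0,1)$. Take $n-2N\sim\eta n$ independent standard normal observations, $N$ copies of $nZ'$ and $N$ copies of $nZ''$, where $Z',Z''$ are further independent standard normal variables. All correlations are nonnegative, (\ref{eq:ND}) holds, and $H\sim\eta n$. On the event $Z'Z''<0$, which has probability $\frac12$, the median equals that of the first group with conditional probability tending to $1$. On this event $HM/\sqrt n$ is asymptotically $\calN(0,\pi\eta/2)$. Taking $x$ small and then $\eta$ small violates (\ref{eq:law}).
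\end{remark}

\section{Discussion}
For jointly normal observations that satisfy (\ref{eq:ND}) and contain no nearly antithetic pair, the smallest variance of the median still depends on the standard deviations through their harmonic mean. Dependence can cancel the Hermite components of $\sum_k\sgn X_k$ up to a degree of order $\log n/\log(1/\rho)$, and the remaining components determine the answer.

Three questions are left open. First, Theorem~\ref{thm:steps} does not describe the transition between two steps, where $\rho\asymp n^{-1/k}$ with $k$ odd. Second, for fixed $\rho$ we have found the order of $v_n(\rho)$, but we do not know whether $v_n(\rho)\sqrt{\log n}$ converges. Third, for fixed $\rho$ our lower bound concerns the second moment. We do not know whether $\EE|M|\gtrsim\sqrt n\,H^{-1}(\log n)^{-1/4}$ holds whenever $|r_{ij}|\le\rho$ for all $i\ne j$.

\end{document}
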